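\documentclass[11pt,notitlepage,tightenlines,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,braket,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\emb}{emb}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathds{E}}
\newcommand{\stab}{\mathrm{STAB}}
\newcommand{\stein}{\mathrm{Stein}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{The Stein exponent of magic testing is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In magic testing, many copies of a known multi-qubit state have to be told apart from a mixture of stabiliser states, which may be entangled across the copies. When the stabiliser states form the null hypothesis, the generalised quantum Sanov theorem reduces the Stein exponent to a single-copy convex programme. When they form the alternative hypothesis, the exponent is the regularised relative entropy of magic. We prove that this second exponent is uncomputable. No algorithm that receives a number $t$ and a full-rank $t$-qubit state with rational entries can approximate it within any fixed additive error, and doing so is equivalent to solving the halting problem. Hence the number of copies needed in the regularisation has no bound that is computable in $t$, and no computable hierarchy of lower bounds converges to the exponent on all states. The proof starts from the undecidability theorem that disproved the Aldous--Lyons conjecture, and adds two ingredients. First, we construct tests for which the best exponential rate at which stabiliser states pass repeated trials approximates any prescribed extremal subgraph density of labelled bounded-degree graphs. Secondly, we prove a determinant inequality by which such rates can be computed from the Stein exponent averaged over all states.
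\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

A device is supposed to emit copies of a magic state $\rho$, and we suspect that it can only prepare stabiliser states. If it is faulty, its outputs need not be independent: it may produce any stabiliser state of all the qubits at once. Deciding between the two possibilities is called \emph{magic testing}. The best exponential rate at which one error can be suppressed, while the other is kept small, is a Stein exponent. There are two such exponents, depending on which hypothesis is taken to be the null.

Suppose first that the stabiliser states form the null hypothesis. The generalised quantum Sanov theorem of Lami, Berta, and Regula~\cite{LBR} then gives the single-copy formula $\min_{\sigma\in\stab}D(\sigma\|\rho)$. Lami~\cite{Lami} extended this to alternatives that are composite i.i.d.\ or arbitrarily varying. His formula is regularised, but his proof, which measures blocks of $k$ copies and then tests classically, yields explicit lower bounds that converge to it. For a source that varies arbitrarily over finitely many full-rank states of dimension $d$, sub-additivity supplies upper bounds that match them within $O(d^2\log k/k)$. That exponent can therefore be computed.

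Now let the stabiliser states form the alternative hypothesis. By the generalised quantum Stein's lemma~\cite{BP,HY,GQSL}, the exponent is the regularised relative entropy of magic, introduced by Veitch, Mousavian, Gottesman, and Emerson~\cite{Veitch}. The same quantity fixes the conversion rates between magic states under operations that asymptotically generate no magic~\cite{BG,HY,GQSL}. The concluding section of~\cite{Lami} proposes to treat composite null hypotheses in this direction as well, and expresses doubt that a reduction to classical testing can succeed there. Formulas have since been found by other methods~\cite{LRT,GLHL}. They express the composite exponents through the same regularised relative entropy, which leaves the question of how to evaluate it.

The regularisation can be dropped for some special states~\cite{RTT}, but the relative entropy of magic is non-additive already for single-qubit states~\cite{Deckers}. Regularised relative entropies can be approximated when the polars of the free sets are closed under tensor products~\cite{FFF} (see also~\cite{BRT}). This covers a relaxation of the stabiliser states in odd dimension~\cite{WWS}, though not the stabiliser states themselves. Leone, Eisert, and Oliviero~\cite{Leone} have obtained super-exponential hardness results for the evaluation of magic monotones. None of these works decides whether the exponent can be computed at all.

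\subsection{Our contribution}

We show that it cannot, when the number of qubits is part of the input (Theorem~\ref{thm_main}). Exchanging the two hypotheses of magic testing thus turns a convex programme into a problem equivalent to the halting problem. This also supports the doubt raised in~\cite{Lami}. The method used there produces computable lower bounds that converge to the exponent, and after the exchange no such bounds exist (Corollary~\ref{cor_main}).

The main step concerns the largest probability with which a stabiliser state passes $n$ repetitions of a fixed test. We design tests against which, to leading order, the only useful strategy is to connect the copies by Bell pairs. The connections form a graph, and the test rewards the occurrence of prescribed subgraphs (Theorem~\ref{thm_graphs}). The best achievable reward cannot be approximated by any algorithm, by a theorem of Bowen, Chapman, Lubotzky, and Vidick~\cite{BCLV,BCV}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIP}. The difficulty is to prove that \emph{no} stabiliser state, on any number of copies, does appreciably better than the best graph. A second step carries the result over from passing probabilities to relative entropies (Theorem~\ref{thm_transfer}).

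Several ideas are borrowed. Pairing a random operator with its complex conjugate goes back to Hayden and Winter~\cite{HW}, and was used for stabiliser states in~\cite{Bravyi}. Adding one copy at a time is the cavity method~\cite{ASS}. We apply the analysis of Boolean functions to the sets of positions from which a symbol can be recovered, as was done for erasure decoding in~\cite{Kudekar}, and Lemma~\ref{lem_junta} follows an argument of Dinur and Friedgut~\cite{DF}. The second step uses purification into the symmetric subspace, as in~\cite{CKR}. It was suggested by the comparison of norms on spaces of polynomials through their volumes~\cite{BB,Finski}.

\section{Main results}

Let $\stab_t$ be the convex hull of the pure stabiliser states of $t$ qubits. For a $t$-qubit state $\rho$, let $\beta_{\e,n}$ be the minimum of $\max_{\sigma\in\stab_{tn}}\Tr\sigma M$ over all tests $0\le M\le\id$ with $\Tr\rho^{\otimes n}M\ge1-\e$. The generalised quantum Stein's lemma~\cite{HY,GQSL} states that
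\begin{equation}\label{gqsl}
\stein(\rho\|\stab)\coloneqq\lim_{\e\to0^+}\liminf_{n\to\infty}\frac{-\log\beta_{\e,n}}{n}
=D^\infty(\rho)\coloneqq\inf_{n\ge1}\frac1n\min_{\sigma\in\stab_{tn}}D\big(\rho^{\otimes n}\big\|\sigma\big),
\end{equation}
where $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. The infimum is also a limit, by sub-additivity.

We call a matrix \emph{rational} if its entries lie in $\mathds{Q}[i]$. We write $\mathrm{d}\rho$ for the Hilbert--Schmidt measure on the states of a space $\HH$, that is, the law of the marginal of a Haar-random unit vector in $\HH\otimes\HH$. Finally, $\overline D_t\coloneqq\int D^\infty(\rho)\,\mathrm{d}\rho$ is the mean exponent on $t$ qubits.

\begin{thm}[Uncomputability of magic testing]\label{thm_main}
Fix any $c>0$. The halting problem can be decided with an oracle for either of the following tasks:
\begin{enumerate}
\item[(a)] given $t$ and a full-rank rational $t$-qubit state $\rho$, return a rational number within $c$ of $\stein(\rho\|\stab)$;
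\item[(b)] given $t$ and a rational $\e>0$, return a rational number within $\e$ of $\overline D_t$.
\end{enumerate}
Conversely, both tasks can be solved with an oracle for the halting problem.
\end{thm}

The proof is in Section~\ref{sec_final}, together with that of the following consequences.

\begin{cor}\label{cor_main}
Fix any $c>0$, and let $\rho$ range over the full-rank rational states of any number of qubits.
\begin{enumerate}
\item[(a)] There is no computable function $t\mapsto k$ such that $\frac1k\min_{\sigma\in\stab_{tk}}D(\rho^{\otimes k}\|\sigma)\le D^\infty(\rho)+c$ for all $t$ and all such $\rho$ on $t$ qubits.
\item[(b)] If an algorithm lists, on each input $\rho$, a sequence of rational lower bounds on $\stein(\rho\|\stab)$, then for some $\rho$ all of them fall short by more than $c$.
\item[(c)] No algorithm approximates within $c$ the rate at which $\rho$ can be converted into $\ket{T}=(\ket0+e^{i\pi/4}\ket1)/\sqrt2$ by asymptotically resource non-generating operations.
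\end{enumerate}
\end{cor}

Theorem~\ref{thm_main} rests on two further results. For an operator $X\ge0$ on some number of qubits, put
\begin{equation}\label{def_h}
h(X)\coloneqq\max_{\sigma\in\stab}\Tr\sigma X,\qquad
h^\infty(X)\coloneqq\sup_{n\ge1}h\big(X^{\otimes n}\big)^{1/n}=\lim_{n\to\infty}h\big(X^{\otimes n}\big)^{1/n}.
\end{equation}
After rescaling $X$ to a test, $h(X^{\otimes n})$ is the largest probability with which a stabiliser state passes $n$ trials.

A \emph{$g$-graph} $\Gamma$ is a non-empty finite set of $|\Gamma|$ vertices, together with $g$ injective partial maps $\pi_1,\ldots,\pi_g$ from this set to itself. It has an edge of colour $j$ from $v$ to $\pi_j(v)$ whenever the latter is defined; loops are allowed. An \emph{embedding} of a $g$-graph $Q$ into $\Gamma$ is an injective map of the vertices that sends edges to edges, preserving colour and direction. We denote the number of embeddings by $\emb(Q,\Gamma)$. A \emph{pattern} is a $g$-graph that has at least one edge and is connected when directions are ignored. For a non-empty finite list $\QQ$ of patterns with rational weights $w_Q\in[0,1]$, define
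\begin{equation}\label{def_val}
\val(\QQ)\coloneqq\sup_\Gamma\frac1{|\Gamma|}\sum_{Q\in\QQ}w_Q\emb(Q,\Gamma).
\end{equation}

\begin{thm}[Stabiliser states solve extremal graph problems]\label{thm_graphs}
There is an algorithm that takes a weighted list of patterns $\QQ$ and a rational $\e>0$, and returns an integer $t$, a rational $\kappa>0$, and a rational $t$-qubit operator $X\ge\id/2$ with $\Tr X=2^t$, such that
\begin{equation}
\left|\kappa^{-1}\log h^\infty(X)-\val(\QQ)\right|\le\e .
\end{equation}
\end{thm}

The second result is not specific to magic. It says that once the regularisation of the relative entropy has converged on average, so has the regularisation of $h$. Below, $H_2$ is the binary entropy.

\begin{thm}[From Stein exponents to repeated tests]\label{thm_transfer}
Let $\dim\HH=d<\infty$, and let $\FF_n$ be compact convex sets of states on $\HH^{\otimes n}$, closed under tensor products and under permutations of the factors, with $\id/d\in\FF_1$. Define $D^\infty$, $h$, and $h^\infty$ with $\FF$ in place of $\stab$, and set $\overline D\coloneqq\int D^\infty(\rho)\,\mathrm{d}\rho$. For a full-rank $\sigma\in\FF_k$ put
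\begin{equation}
A(\sigma)\coloneqq\frac1k\int D\big(\rho^{\otimes k}\big\|\sigma\big)\,\mathrm{d}\rho .
\end{equation}
The infimum of $A(\sigma)$ over all $k$ and all such $\sigma$ is $\overline D$. Moreover, for every full-rank $\sigma\in\FF_k$, every $X\ge\id/2$ with $\Tr X=d$, and every $\delta\in(0,1/2)$,
\begin{equation}\label{transfer}
0\le\log h^\infty(X)-\frac1k\log h\big(X^{\otimes k}\big)\le\delta^{1-d^2}\big(A(\sigma)-\overline D\big)+\delta\log(2d^2)+2H_2(\delta).
\end{equation}
\end{thm}

\section{Notation}

Logarithms are natural, $\|\cdot\|$ is the operator norm, $\tr$ is the normalised trace, and $[n]=\{1,\ldots,n\}$. A bar over a matrix denotes entrywise complex conjugation.

A \emph{register} consists of $m$ qubits. Its Hermitian Pauli strings $P_s$ are indexed by $s\in V\coloneqq\mathds{F}_2^{2m}$, and satisfy $\overline{P_s}=\pm P_s$. Two strings commute exactly when their indices are orthogonal for the standard symplectic form on $V$. Since the form is non-degenerate, two subspaces of $V$ that both have dimension greater than $m$ cannot be orthogonal. Pauli strings on a set $B$ of registers are indexed by $V^B$. A pure stabiliser state $\sigma$ comes with a subspace $L$ of pairwise orthogonal indices such that $\Tr\sigma P_u=0$ for $u\notin L$.

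For a subspace $W\subseteq V^B$, let $\Pi_W$ be the linear map that fixes $P_u$ if $u\in W$ and annihilates it otherwise. It is the average of the conjugations by $P_y$ over $y\in W^\perp$, and therefore does not increase the operator norm.

Under $\Pr_p$, a random set $S\subseteq[n]$ contains each element independently with probability $p$. A family $\EE$ of subsets of $[n]$ is \emph{increasing} if it is closed under taking supersets. For such a family we use two known facts.
\begin{enumerate}
\item[(F1)] If $p\in[\frac14,\frac12]$ and $\frac{\mathrm{d}}{\mathrm{d}p}\Pr_p(\EE)\le4$, then for every $\e\in(0,1)$ there is a family $\EE'$, depending on at most $e^{C_0/\e}$ elements of $[n]$, with $\Pr_p(\EE\triangle\EE')\le\e$. Here $C_0$ is an absolute constant. This is Friedgut's junta theorem~\cite{Friedgut} combined with the Margulis--Russo formula; see~\cite[Sections~8.4 and~10.3]{OD}.
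\item[(F2)] $\Pr_{p^\gamma}(\EE)\le\Pr_p(\EE)^\gamma$ for all $p\in(0,1)$ and $\gamma\ge1$~\cite[Theorem~2.38]{Grimmett}.
\end{enumerate}

A \emph{subgroup test} consists of a finite set $\mathcal W$ of words in $g$ generators and their inverses, and a function $a$ from the subsets of $\mathcal W$ to $[0,1]\cap\mathds{Q}$. (In~\cite{BCLV}, the function $a$ is presented as an average of Boolean decision rules.) Its \emph{sofic value} is
\begin{equation}
\sup_{n\ge1}\ \max_{\pi_1,\ldots,\pi_g}\ \frac1n\sum_{x\in[n]}a\big(\{w\in\mathcal W:\ w(\pi_1,\ldots,\pi_g)\text{ fixes }x\}\big),
\end{equation}
where $\pi_1,\ldots,\pi_g$ are permutations of $[n]$. Our only source of undecidability is the following theorem. It combines the reduction from tailored games to subgroup tests in~\cite{BCLV} with the main theorem of~\cite{BCV}.

\begin{thm}[Bowen, Chapman, Lubotzky, and Vidick~\cite{BCLV,BCV}]\label{thm_bclv}
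There is an algorithm that maps a Turing machine to a subgroup test and a rational $\gamma>0$, in such a way that the sofic value is $1$ if the machine halts and at most $1-\gamma$ if it does not.
\end{thm}

\section{Proofs}

\subsection{From subgroup tests to patterns}

Since a pattern is connected, an embedding of it is determined by the image of any one vertex. In particular, $\val(\QQ)$ is at most the length of the list. Also, an injective partial map of a finite set extends to a permutation, and extending it destroys no embedding. The supremum in~\eqref{def_val} may thus be restricted to graphs whose maps $\pi_j$ are all permutations. We call these graphs \emph{full}.

\begin{lemma}\label{lem_patterns}
From a subgroup test one can compute a weighted list of patterns $\QQ$ such that $\val(\QQ)$ equals the sofic value of the test.
\end{lemma}

\begin{proof}
Let $R\ge1$ bound the length of the words in $\mathcal W$. In a rooted graph, call a vertex \emph{inner} if its distance from the root is less than $R$. List, up to isomorphism, the rooted patterns in which every edge meets an inner vertex, and every inner vertex has an incoming and an outgoing edge of each colour. There are finitely many. In each of them, every word of $\mathcal W$ can be followed from the root. Let $w_Q$ be the value of $a$ on the set of words that lead back to the root.

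Let $\Gamma$ be full, and let $x$ be one of its vertices. The edges that meet a vertex at distance less than $R$ from $x$ form a rooted pattern $Q_x$ from the list. If an embedding of a listed pattern $Q$ sends the root to $x$, then, following paths from the root, we see that its image is exactly $Q_x$. Hence exactly one listed pattern has such an embedding, and that embedding is unique. Consequently $\sum_Qw_Q\emb(Q,\Gamma)=\sum_xw_{Q_x}$, and $w_{Q_x}$ is the value of the test at $x$.
\end{proof}

\subsection{Operators that can only be correlated in conjugate pairs}

Let $B$ be a set of registers. For a non-empty $\beta\subseteq B$ and $s\in V$, let $\Delta_\beta(s)\in V^B$ equal $s$ on each register of $\beta$ and vanish elsewhere. We say that $\beta$ is \emph{heavy} for a subspace $W\subseteq V^B$ if
\begin{equation}
\dim\{s\in V:\ \Delta_\beta(s)\in W\}>m .
\end{equation}

\begin{lemma}\label{lem_pairing}
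Let $r,E,b$ be positive integers. For every $m$ above a computable threshold, one can compute rational Hermitian operators $G_1,\ldots,G_E$ on a register with the following properties.
\begin{enumerate}
\item[(a)] $\|G_e\|\le m$, $\tr G_e=0$, and $\tr G_eG_{e'}=\delta_{ee'}$.
\item[(b)] Let $1\le|B|\le r$. Assign to each register of $B$ one of the symbols $G_e$, $\overline G_e$ with $e\in[E]$, and let $O$ be the tensor product of these operators. If no singleton is heavy for the subspace $W\subseteq V^B$, then
\begin{equation}
\|\Pi_W(O)\|\le\mathsf{M}+m^{-b}.
\end{equation}
Here $\mathsf M$ counts the perfect matchings of $B$ in which every pair is heavy for $W$ and carries the two symbols $G_e$, $\overline G_e$ for some $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Implicit constants in this proof are computable functions of $r,E,b$. Put $q\coloneqq m^{2(r+b+1)}$. Draw independent uniform vectors $s_\alpha\in V$, indexed by $\alpha\in[E]\times[q]$, and set
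\begin{equation}
G_e\coloneqq\frac1{\sqrt q}\sum_{j=1}^qP_{s_{(e,j)}} .
\end{equation}

\emph{Norms and traces.} With probability $1-O(q^24^{-m})$ the vectors $s_\alpha$ are distinct and non-zero, which gives the trace identities in~(a). For uniform $s$ we have $\|\E P_s\|\le2^{-m/2}$, by computing the Hilbert--Schmidt norm, while $\E\,P_s\otimes P_s$ is $2^{-m}$ times the swap. The matrix Hoeffding inequality~\cite[Theorem~1.3]{Tropp}, with deviation $m\sqrt q/2$, shows that for large $m$, with probability $1-O(4^me^{-m^2/128})$,
\begin{equation}\label{norms}
\|G_e\|\le m,\qquad\bigg\|\frac1q\sum_{j=1}^qP_{s_{(e,j)}}\otimes P_{s_{(e,j)}}\bigg\|\le\frac m{\sqrt q}\qquad\forall\,e\in[E].
\end{equation}

\emph{A covering property.} Fix $B$ and $W$. A tuple of indices $(\alpha_a)_{a\in B}$ partitions $B$ into blocks, two registers being in the same block when their indices coincide. Call the tuple \emph{accidental} if $(s_{\alpha_a})_{a\in B}\in W$ although one of its blocks is not heavy.

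A given tuple is accidental with probability at most $2^{-m}$. Indeed, pick a block $\beta$ that is not heavy and condition on the vectors of the other blocks. The admissible values for the vector of $\beta$ then form either the empty set or a coset of a subspace of dimension at most $m$. Moreover, tuples that use disjoint sets of indices are independent. Put $M\coloneqq10r^2m$. For large $m$, the probability that there are $M$ accidental tuples with pairwise disjoint sets of indices is therefore at most
\begin{equation}
\big((Eq)^r2^{-m}\big)^M\le2^{-mM/2}=2^{-5r^2m^2}.
\end{equation}
There are at most $r2^{4r^2m^2}$ choices of $|B|$ and $W$. For large $m$ we can thus fix vectors for which the previous paragraph applies and no such collection of $M$ tuples exists, for any $B$ and $W$. Given $B$ and $W$, take a maximal collection of accidental tuples with pairwise disjoint sets of indices. Its indices form a set $F$ of size at most $rM=O(m)$, and every accidental tuple uses an index from $F$.

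\emph{Proof of (b).} Delete from each factor of $O$ the terms indexed by $F$, and call the resulting product $O'$. Each factor changes by $O(m/\sqrt q)$ in norm, so $\|O-O'\|=O(m^r/\sqrt q)$. Expand $O'=\sum_{\mathfrak p}O'_{\mathfrak p}$, where $O'_{\mathfrak p}$ collects the tuples whose partition is $\mathfrak p$. Every tuple contributes a Pauli string with coefficient $\pm q^{-|B|/2}$. As no tuple in $O'$ is accidental, $\Pi_W(O'_{\mathfrak p})=0$ unless all blocks of $\mathfrak p$ are heavy. In that case they all have size at least two, and there are three possibilities.
\begin{itemize}
\item Some block has size at least three. Then there are at most $(|B|-1)/2$ blocks, and counting tuples gives $\|O'_{\mathfrak p}\|\le q^{-1/2}$.
\item The partition is one of the matchings counted by $\mathsf M$. Then counting tuples gives $\|O'_{\mathfrak p}\|\le1$.
\item The partition is some other perfect matching. If a pair carries two different labels $e\ne e'$, then $O'_{\mathfrak p}=0$. Otherwise some pair carries the same symbol twice. Restore the tuples that are constant on the pairs but use an index of $F$, or use the same index on two pairs. This changes $O'_{\mathfrak p}$ by $O(m/q)$ in norm, and turns it into a tensor product, over the pairs, of operators of norm at most $1$. Since $\overline{P_s}\otimes\overline{P_s}=P_s\otimes P_s$, one of the factors is the second operator in~\eqref{norms}. Hence $\|O'_{\mathfrak p}\|=O(m/\sqrt q)$.
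\end{itemize}
There are $O(1)$ partitions and $\Pi_W$ is a contraction. Thus $\|\Pi_W(O)\|\le\mathsf M+O(m^r/\sqrt q)=\mathsf M+O(m^{-b-1})$, which proves~(b) for large $m$.

Properties (a) and (b) amount to finitely many relations between algebraic numbers, so suitable vectors $s_\alpha$ can be found by exhaustive search.
\end{proof}

\subsection{The graph of a stabiliser state}\label{sec_links}

An increasing event that often fails at density $1/2$ becomes very unlikely at low density, provided that a bounded set of elements is avoided.

\begin{lemma}[cf.~\cite{DF}]\label{lem_junta}
There is a computable function $C(\ell)$ with the following property. If $\ell\ge1$ and $\EE$ is an increasing family of subsets of $[n]$ with $\Pr_{1/2}(\EE)\le3/4$, then there is a set $K\subseteq[n]$ with $|K|\le C(\ell)$ such that
\begin{equation}
\Pr\nolimits_p(S\setminus K\in\EE)\le p^\ell\qquad\forall\,p\in(0,1/4].
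\end{equation}
\end{lemma}

\begin{proof}
By the mean value theorem, (F1) applies at some $p_0\in[\frac14,\frac12]$. Take $\e=4^{-\ell}/8$, and let $K$ be the set on which $\EE'$ depends. Then $\Pr_{p_0}(S\notin\EE')\ge\frac14-\e\ge\frac18$. The event $\{S\setminus K\in\EE\}$ is independent of $\EE'$ and contained in $\EE$, so
\begin{equation}
\tfrac18\Pr\nolimits_{p_0}(S\setminus K\in\EE)\le\Pr\nolimits_{p_0}(\EE\setminus\EE')\le\e .
\end{equation}
This event therefore has probability at most $4^{-\ell}\le p_0^\ell$ at density $p_0$. It is increasing, so (F2) with $p=p_0^\gamma$ finishes the proof.
\end{proof}

Now take $n$ \emph{sites}, each made of several registers, and a pure stabiliser state on them with subspace $L$. Let $\beta$ be a set of one or two registers, and let $[\beta]$ be the set of sites that it meets. For a set of sites $S$, define the subspace
\begin{equation}
U_\beta(S)\coloneqq\big\{s\in V:\ \Delta_\beta(s)+u\in L\text{ for some $u$ supported on the sites }S\setminus[\beta]\big\},
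\end{equation}
and the increasing family $\EE_\beta\coloneqq\{S:\dim U_\beta(S)>m\}$. We call $\beta$ a \emph{link} if $\Pr_{1/2}(\EE_\beta)>3/4$. For example, two registers joined by $m$ Bell pairs form a link. The next lemma is a form of the no-cloning principle.

\begin{lemma}\label{lem_links}
Every link consists of two registers, and distinct links are disjoint.
\end{lemma}

\begin{proof}
Under $\Pr_{1/2}$, the set $S$ and its complement $S^c$ have the same law. If $\beta=\{a\}$ were a link, there would be an $S$ with $S,S^c\in\EE_\beta$. The elements of $L$ that define $U_\beta(S)$ and those that define $U_\beta(S^c)$ overlap only on the register $a$. The two subspaces are thus orthogonal, which their dimensions forbid.

Next, suppose that $\beta=\{a,b\}$ and $\beta'=\{a,b'\}$ are links, with $b\ne b'$. Put $H\coloneqq[\beta]\cup[\beta']$. The family $\EE_\beta$ does not depend on the sites in $[\beta]$, and $H$ contains at most one other site. Conditioning on the absence of that site at most doubles the probability that $\EE_\beta$ fails. Hence $\Pr_{1/2}(S\setminus H\in\EE_\beta)>1/2$, and likewise $\Pr_{1/2}(S^c\setminus H\in\EE_{\beta'})>1/2$. Choose $S$ for which both events occur. The elements of $L$ that define $U_\beta(S\setminus H)$ and $U_{\beta'}(S^c\setminus H)$ again overlap only on $a$, and we reach the same contradiction.
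\end{proof}

\subsection{Proof of Theorem~\ref{thm_graphs}}

Regard the patterns in $\QQ$ as disjoint, and choose a root in each. Let $\ell$ be the largest number of vertices of a pattern, and let $N$ and $E$ be the total numbers of vertices and edges. Throughout this proof, the implicit constants and the thresholds on $m$ can be computed from $\QQ$ alone. In particular, they do not depend on the number of copies $n$.

\medskip\noindent\emph{Step 1: the test.} Set
\begin{equation}
\zeta\coloneqq2g+2,\qquad\lambda\coloneqq m^{-\zeta(\ell+1)},\qquad\mu\coloneqq m^\zeta\lambda .
\end{equation}
Apply Lemma~\ref{lem_pairing} with $r=2g\ell$ and $b=\zeta\ell(\ell+1)$, so that $m^{-b}=\lambda^\ell$. This gives one operator $G_e$ for each edge $e$ of each pattern.

A site has $2g$ registers, namely an \emph{output} and an \emph{input} register of each colour. It thus has $t=2gm$ qubits. For a pattern vertex $v$, let $Z_v$ be the following product operator on a site. Each edge $e$ that leaves $v$ places $G_e$ on the output register of its colour. Each edge $e$ that enters $v$ places $\overline G_e$ on the input register of its colour. All other registers carry the identity. Put $z_v\coloneqq w_Q\lambda^{\ell-|Q|}$ if $v$ is the root of $Q$, and $z_v\coloneqq1$ otherwise. Define
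\begin{equation}
Z\coloneqq\sum_vz_vZ_v,\qquad X\coloneqq\id+\lambda Z,\qquad\kappa\coloneqq\lambda^\ell .
\end{equation}
The operator $Z$ is rational, Hermitian, and traceless, and $\|Z\|\le Nm^{2g}\le m^{\zeta-1}$ for large $m$. In particular, $X\ge\id/2$ and $\Tr X=2^t$. It suffices to prove that
\begin{equation}\label{goal}
\log h^\infty(X)=\lambda^\ell\big(\val(\QQ)+O(1/m)\big),
\end{equation}
because the algorithm can then choose $m$ large enough for the given $\e$.

For a single-site operator $Y$ and $I\subseteq[n]$, write $Y^I$ for the operator that acts as $Y$ on each site of $I$ and trivially elsewhere. An \emph{assignment} on $I$ is a map $f$ from $I$ to the pattern vertices. We have $Z^I=\sum_fz_fO_f$, where $z_f\coloneqq\prod_{i\in I}z_{f(i)}\in[0,1]$ and $O_f\coloneqq\bigotimes_{i\in I}Z_{f(i)}$.

Let $\Gamma$ be a $g$-graph on $[n]$. We think of its edge from $i$ to $\pi_j(i)$ as joining the output register of colour $j$ at $i$ to the input register of colour $j$ at $\pi_j(i)$. Call $f$ \emph{closed} in $\Gamma$ if every register on which $O_f$ carries a symbol is joined to a register that carries the conjugate symbol. Equivalently, for every pattern edge of colour $j$ from $v$ to $v'$, the map $\pi_j$ restricts to a bijection from $f^{-1}(v)$ onto $f^{-1}(v')$. All fibres of a closed assignment over a pattern $Q$ then have a common size $n_Q$, and
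\begin{equation}\label{weight}
\lambda^{|I|}z_f=\prod_{Q\in\QQ}\big(w_Q\lambda^\ell\big)^{n_Q}.
\end{equation}
The closed assignments with $\sum_Qn_Q=1$ are precisely the inverses of the embeddings of patterns into $\Gamma$.

\medskip\noindent\emph{Step 2: the lower bound.} Let $\Gamma$ be a full graph on $[n]$. Let $\sigma_\Gamma$ be the stabiliser state in which the two registers joined by each edge share the maximally entangled state $\Phi$ of $m$ Bell pairs. For Hermitian $G$ and $G'$ one has $\Tr\Phi(G\otimes\overline{G'})=\tr GG'$. By Lemma~\ref{lem_pairing}(a), $\Tr\sigma_\Gamma O_f$ is therefore $1$ if $f$ is closed and $0$ otherwise.

List all embeddings $\varphi_1,\ldots,\varphi_M$ of patterns into $\Gamma$, and put $x_u\coloneqq w_Q\lambda^\ell$ if $\varphi_u$ embeds $Q$. Let $\Xi_u$ be the sum, over all subfamilies of $\varphi_1,\ldots,\varphi_u$ with pairwise disjoint images, of the product of their weights $x$. Distinct subfamilies give distinct closed assignments, so $\Tr\sigma_\Gamma X^{\otimes n}\ge\Xi_M$.

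Choose a subfamily at random, with probability proportional to its contribution to $\Xi_{u-1}$. It contains any given embedding with probability at most $\lambda^\ell$, and at most $\ell N$ embeddings meet $\varphi_u$. Hence $\Xi_u/\Xi_{u-1}\ge1+x_u(1-\ell N\lambda^\ell)$. Taking logarithms and summing over $u$,
\begin{equation}
\log h^\infty(X)\ge\frac1n\log\Xi_M\ge\big(1-O(\lambda^\ell)\big)\frac{\lambda^\ell}n\sum_Qw_Q\emb(Q,\Gamma).
\end{equation}
The supremum over $\Gamma$ gives the lower bound in~\eqref{goal}.

\medskip\noindent\emph{Step 3: adding one site.} For the upper bound, fix any $n$ and any pure stabiliser state $\sigma$ on $n$ sites, with subspace $L$. Declare that $\pi_j(i)=i'$ if the output register of colour $j$ at $i$ and the input register of colour $j$ at $i'$ form a link. By Lemma~\ref{lem_links}, this defines a $g$-graph $\Gamma$ on $[n]$.

Write $X=(1-\mu)\id+\mu Y$, where $Y\coloneqq\id+(\lambda/\mu)Z$ satisfies $\|Y-\id\|\le1/m$. Put $\ZZ_i\coloneqq\Tr\sigma X^{[i]}$, and fix $i\in[n]$. The formula
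\begin{equation}
\nu(S)\coloneqq\ZZ_{i-1}^{-1}\,\mu^{|S|}(1-\mu)^{i-1-|S|}\Tr\sigma Y^S,\qquad S\subseteq[i-1],
\end{equation}
defines a probability distribution, and
\begin{equation}\label{cavity}
\frac{\ZZ_i}{\ZZ_{i-1}}=1+\lambda\,\E_{S\sim\nu}\,\theta(S),\qquad
\theta(S)\coloneqq\frac{\Tr\sigma Y^SZ^{\{i\}}}{\Tr\sigma Y^S}\le\|Z\|.
\end{equation}
For $j\in[i-1]\setminus S$ we have $\nu(S\cup\{j\})/\nu(S)\le\mu(1+1/m)/(1-\mu)$. Whatever the rest of $S$ is, the site $j$ thus belongs to $S$ with conditional probability at most $p\coloneqq\mu(1+1/m)$. Revealing the sites one at a time, we can couple $S$ to a superset with law $\Pr_p$. Consequently
\begin{equation}\label{domination}
\nu(\EE)\le\Pr\nolimits_p(\EE)\qquad\text{for every increasing family }\EE .
\end{equation}

\medskip\noindent\emph{Step 4: isolating a small cluster.} For each set $\beta$ of one or two registers that is not a link, let $K_\beta$ be the set that Lemma~\ref{lem_junta} associates with $\EE_\beta$. Start from $\Lambda_0\coloneqq\{i\}$. Obtain $\Lambda_{u+1}$ by adding to $\Lambda_u$ the sets $K_\beta$ of all non-links $\beta$ with $[\beta]\subseteq\Lambda_u$. Then $|\Lambda_\ell|=O(1)$.

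Call $S$ \emph{bad} if $|S\cap\Lambda_\ell|\ge\ell$, or if $S\setminus K_\beta\in\EE_\beta$ for some non-link $\beta$ with $[\beta]\subseteq\Lambda_\ell$. The bad sets form an increasing family, and $p\le1/4$ for large $m$. By~\eqref{domination}, Lemma~\ref{lem_junta}, and a union bound, they have probability $O(p^\ell)$ under $\nu$. Their contribution to $\lambda\,\E\,\theta(S)$ is at most
\begin{equation}\label{bad}
O\big(\lambda\mu^\ell\|Z\|\big)=O\big(\lambda^{\ell+1}m^{\zeta\ell+\zeta-1}\big)=O\big(\lambda^\ell/m\big).
\end{equation}

Suppose now that $S\subseteq[i-1]$ is not bad. It has at most $\ell-1$ elements in $\Lambda_\ell$, so it misses one of the $\ell$ layers $\Lambda_{u+1}\setminus\Lambda_u$ with $0\le u<\ell$. For such a $u$, put
\begin{equation}
J\coloneqq\{i\}\cup(S\cap\Lambda_u),\qquad T\coloneqq S\setminus J=S\setminus\Lambda_{u+1}.
\end{equation}
Then $|J|\le\ell$. If $\beta$ is a non-link with $[\beta]\subseteq J$, then $K_\beta\subseteq\Lambda_{u+1}$, and hence $T\subseteq S\setminus K_\beta$. Since $\EE_\beta$ is increasing and $S$ is not bad,
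\begin{equation}\label{isolated}
T\notin\EE_\beta\qquad\text{for every non-link $\beta$ with $[\beta]\subseteq J$.}
\end{equation}

\medskip\noindent\emph{Step 5: correlations inside the cluster.} Define a state on the sites of $J$ by $\omega(O)\coloneqq\Tr\sigma Y^TO/\Tr\sigma Y^T$. Let $f$ be an assignment on a non-empty set $I\subseteq J$. Let $B$ be the set of registers on which $O_f$ carries a symbol, so that $1\le|B|\le r$. Consider the subspace
\begin{equation}
W\coloneqq\big\{y\in V^B:\ y+y'\in L\text{ for some $y'$ supported on the sites }T\big\}.
\end{equation}
Expanding $Y^T$ in Pauli strings shows that $\omega(P_y)=0$ for all $y\in V^B\setminus W$. Hence $|\omega(O_f)|=|\omega(\Pi_W(O_f))|\le\|\Pi_W(O_f)\|$.

A set $\beta\subseteq B$ of one or two registers is heavy for $W$ exactly when $T\in\EE_\beta$. By~\eqref{isolated} and Lemma~\ref{lem_links}, no singleton is heavy, and the heavy pairs are links and are therefore disjoint. The number $\mathsf M$ in Lemma~\ref{lem_pairing}(b) is thus at most $1$, and it vanishes unless $f$ is closed in $\Gamma$. Summing over the $O(1)$ assignments on $I$, we obtain
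\begin{equation}\label{cluster}
\big|\omega(Z^I)\big|\le\mathcal N(I)+O(\lambda^\ell),\qquad\mathcal N(I)\coloneqq\sum_{f\text{ on $I$, closed in }\Gamma}z_f .
\end{equation}
Note that $\mathcal N(I)$ depends on $\Gamma$ but not on $S$. Let $w(I)$ be the sum of $w_Q$ over all embeddings of patterns $Q$ into $\Gamma$ whose image is $I$. By~\eqref{weight},
\begin{equation}\label{cluster_weight}
\lambda^{|I|}\mathcal N(I)\le\lambda^\ell w(I)+O(\lambda^{2\ell})\qquad\text{whenever }1\le|I|\le\ell .
\end{equation}

\medskip\noindent\emph{Step 6: the upper bound.} Let $\mathcal I_i$ be the collection of sets $I\subseteq\Lambda_\ell$ with $\max I=i$ and $|I|\le\ell$. It has $O(1)$ members. If $S$ is not bad, then
\begin{equation}\label{theta}
\theta(S)=\frac{\omega\big(Y^{J\setminus\{i\}}Z^{\{i\}}\big)}{\omega\big(Y^{J\setminus\{i\}}\big)}
\le\Big(1-\frac1m\Big)^{-\ell}\sum_{I\in\mathcal I_i:\ I\setminus\{i\}\subseteq S}\Big(\frac\lambda\mu\Big)^{|I|-1}\big(\mathcal N(I)+O(\lambda^\ell)\big).
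\end{equation}
Here we used $Y\ge(1-1/m)\id$ in the denominator. In the numerator we expanded $Y=\id+(\lambda/\mu)Z$, applied~\eqref{cluster}, and added the non-negative terms with $I\not\subseteq J$. It follows that
\begin{equation}
\begin{aligned}
\log\frac{\ZZ_i}{\ZZ_{i-1}}
&\overset{\text{(i)}}{\le}\big(1+O(1/m)\big)\sum_{I\in\mathcal I_i}\lambda^{|I|}\big(\mathcal N(I)+O(\lambda^\ell)\big)+O(\lambda^\ell/m)\\
&\overset{\text{(ii)}}{\le}\big(1+O(1/m)\big)\,\lambda^\ell\sum_{I:\ \max I=i}w(I)+O(\lambda^\ell/m).
\end{aligned}
\end{equation}
In~(i) we combined~\eqref{cavity}, \eqref{bad}, and~\eqref{theta} with the estimate $\nu(I\setminus\{i\}\subseteq S)\le p^{|I|-1}$, which follows from~\eqref{domination}. In~(ii) we used~\eqref{cluster_weight} and $\lambda\le1/m$.

Finally, sum over $i\in[n]$. Since $\sum_Iw(I)=\sum_Qw_Q\emb(Q,\Gamma)\le n\val(\QQ)$, this gives
\begin{equation}
\frac1n\log\Tr\sigma X^{\otimes n}\le\lambda^\ell\big(\val(\QQ)+O(1/m)\big).
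\end{equation}
The bound is uniform in $n$ and $\sigma$, and the maximum that defines $h$ is attained on a pure stabiliser state. This proves~\eqref{goal}. \qed

\subsection{Proof of Theorem~\ref{thm_transfer}}

\noindent\emph{The infimum of $A$.} The inequality $A(\sigma)\ge\overline D$ holds because $D^\infty$ is an infimum over the number of copies. For the converse, fix $k$, and let $\sigma_1=\id/d^k,\sigma_2,\sigma_3,\ldots$ be dense among the full-rank states of $\FF_k$. Mixing any state of $\FF_k$ with a small amount of $\sigma_1$ shows that $\inf_uD(\rho^{\otimes k}\|\sigma_u)=\min_{\sigma\in\FF_k}D(\rho^{\otimes k}\|\sigma)$. The state $\Omega_q\coloneqq\sum_u2^{-u}\sigma_u^{\otimes q}$ has full rank and lies in $\FF_{kq}$. By operator monotonicity of the logarithm,
\begin{equation}
\frac1{kq}D\big(\rho^{\otimes kq}\big\|\Omega_q\big)\le\inf_u\Big\{\frac1kD\big(\rho^{\otimes k}\big\|\sigma_u\big)+\frac{u\log2}{kq}\Big\}\le\log(2d).
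\end{equation}
Integrate over $\rho$, and let first $q\to\infty$ and then $k\to\infty$. Dominated convergence gives $\inf A\le\overline D$.

\medskip\noindent\emph{Averages as determinants.} The first inequality in~\eqref{transfer} follows from~\eqref{def_h}. For the second, we may replace $X$ by the state $\xi\coloneqq X/d\ge\id/(2d)$, since this leaves the quantity to be bounded unchanged. Let $n$ be a large multiple of $k$, and let $j\coloneqq\lfloor\delta n\rfloor$. Choose $\tau\in\FF_{n-j}$ with $\Tr\tau\xi^{\otimes(n-j)}=h(\xi^{\otimes(n-j)})\eqqcolon h'$. Let $\Omega'$ and $\Omega''$ be the averages of $\sigma^{\otimes n/k}$ and of $\tau\otimes(\id/d)^{\otimes j}$, respectively, over all permutations of the $n$ factors. Both lie in $\FF_n$, and $\Omega'>0$.

Let $\mathcal S_n$ be the symmetric subspace of $(\HH\otimes\HH)^{\otimes n}$, which has dimension $M_n\coloneqq\binom{n+d^2-1}{d^2-1}$. If $\Omega$ is a permutation-invariant operator on $\HH^{\otimes n}$, then $\Omega\otimes\id$ commutes with the projector onto $\mathcal S_n$. Denote its restriction to $\mathcal S_n$ by $\widehat\Omega$. The Haar average of $(\ket\psi\!\bra\psi)^{\otimes n}$ is that projector divided by $M_n$. For $\Omega>0$ we therefore have
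\begin{equation}
\int\Tr\rho^{\otimes n}\log\Omega\ \mathrm{d}\rho=\frac1{M_n}\log\det\widehat\Omega .
\end{equation}
Convexity gives $\int D(\rho^{\otimes n}\|\Omega')\,\mathrm{d}\rho\le nA(\sigma)$. The same integral with $(\Omega'+\Omega'')/2\in\FF_n$ in place of $\Omega'$ is at least $n\overline D$. Subtracting,
\begin{equation}\label{det_upper}
\frac1{M_n}\log\frac{\det\big(\widehat\Omega'+\widehat\Omega''\big)}{\det\widehat\Omega'}\le n\big(A(\sigma)-\overline D\big)+\log2 .
\end{equation}
Let a subscript $U$ denote compression to a subspace $U\subseteq\mathcal S_n$. The determinant of a positive definite operator is the determinant of its compression times that of the Schur complement, and the Schur complement is monotone. Hence
\begin{equation}\label{schur}
\frac{\det\big(\widehat\Omega'+\widehat\Omega''\big)}{\det\widehat\Omega'}\ge\frac{\det\big(\widehat\Omega'+\widehat\Omega''\big)_U}{\det\widehat\Omega'_U}\ge\frac{\det\widehat\Omega''_U}{\det\widehat\Omega'_U}.
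\end{equation}

\medskip\noindent\emph{The choice of $U$.} Take an orthonormal basis $e_0,\ldots,e_{d^2-1}$ of $\HH\otimes\HH$ in which $e_0$ purifies $\xi$. For a tuple $\alpha$ of $d^2-1$ non-negative integers with sum $|\alpha|\le n$, let $\ket{\alpha;n}\in\mathcal S_n$ be the normalised sum of all basis strings that contain $\alpha_u$ copies of $e_u$ for each $u\ge1$, and $n-|\alpha|$ copies of $e_0$. Let $U$ be the span of those with $|\alpha|\le j$, so that $\dim U=M_j$. The projection of $e_0^{\otimes(n-j)}\otimes\ket{\alpha;j}$ onto $\mathcal S_n$ is $c_\alpha\ket{\alpha;n}$, where
\begin{equation}
c_\alpha^2=\binom j{|\alpha|}\binom n{|\alpha|}^{-1}\ge\binom nj^{-1}.
\end{equation}
It follows that
\begin{equation}
c_\alpha^2\bra{\alpha;n}\widehat\Omega'\ket{\alpha;n}\le\Tr\Omega'\big(\xi^{\otimes(n-j)}\otimes\id\big)\le(2d)^j\Tr\Omega'\xi^{\otimes n}\le(2d)^jh\big(\xi^{\otimes k}\big)^{n/k}.
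\end{equation}
By Hadamard's inequality,
\begin{equation}\label{det_one}
\big(\det\widehat\Omega'_U\big)^{1/M_j}\le\binom nj(2d)^jh\big(\xi^{\otimes k}\big)^{n/k}.
\end{equation}

To bound the other determinant, set $\ket y\coloneqq(\tau\otimes\id)\,e_0^{\otimes(n-j)}/\sqrt{h'}$. The Cauchy--Schwarz inequality gives $\ket y\!\bra y\le\tau\otimes\id$, and the overlap of $\ket y$ with $e_0^{\otimes(n-j)}$ is $\sqrt{h'}$. On symmetric vectors, averaging over permutations does not change expectation values. Therefore $\widehat\Omega''_U\ge d^{-j}R^\dagger R$, where $R$ is the $M_j\times M_j$ matrix with entries
\begin{equation}
R_{\alpha\alpha'}\coloneqq\big(\bra y\otimes\bra{\alpha;j}\big)\ket{\alpha';n},\qquad|\alpha|,|\alpha'|\le j .
\end{equation}
This entry vanishes unless $\alpha'\ge\alpha$ in every component. Thus $R$ is triangular when the tuples are ordered by their sums, and its diagonal entries are $c_\alpha\sqrt{h'}$. We conclude that
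\begin{equation}\label{det_two}
\big(\det\widehat\Omega''_U\big)^{1/M_j}\ge\binom nj^{-1}d^{-j}h' .
\end{equation}

Together, \eqref{det_upper}, \eqref{schur}, \eqref{det_one}, and~\eqref{det_two} yield
\begin{equation}
\log h'-\frac nk\log h\big(\xi^{\otimes k}\big)\le\frac{M_n}{M_j}\Big(n\big(A(\sigma)-\overline D\big)+\log2\Big)+j\log(2d^2)+2\log\binom nj .
\end{equation}
Divide by $n$ and let $n\to\infty$. Then $M_n/M_j\to\delta^{1-d^2}$ and $\frac1n\log\binom nj\to H_2(\delta)$. Also, $\frac1n\log h'\to(1-\delta)\log h^\infty(\xi)$, which is at least $\log h^\infty(\xi)$ because $h^\infty(\xi)\le1$. This proves~\eqref{transfer}. \qed

\subsection{Proofs of Theorem~\ref{thm_main} and Corollary~\ref{cor_main}}\label{sec_final}

Call $\sigma$ a \emph{candidate} of length $k$ if it is a full-rank mixture, with rational weights, of pure stabiliser states of $tk$ qubits. For each $t$, the candidates can be enumerated. They are dense among the full-rank states of $\stab_{tk}$, so $D^\infty(\rho)$ is the infimum of $\frac1kD(\rho^{\otimes k}\|\sigma)$ over all candidates. Likewise, by Theorem~\ref{thm_transfer}, $\overline D_t$ is the infimum of $A(\sigma)$ over all candidates. For a given candidate and a rational $\rho$, both $D(\rho^{\otimes k}\|\sigma)$ and $A(\sigma)$ can be computed to any accuracy.

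\begin{proof}[Proof of Theorem~\ref{thm_main}]
We first solve task~(b) with an oracle for task~(a). Since $D^\infty(\rho^{\otimes j})=jD^\infty(\rho)$, a query on $\rho^{\otimes j}$ determines $D^\infty(\rho)$ within $c/j$. Moreover, for $t$-qubit states at trace distance $\eta=\frac12\|\rho-\rho'\|_1$,
\begin{equation}
\big|D^\infty(\rho)-D^\infty(\rho')\big|\le\eta\,t\log2+(1+\eta)\log(1+\eta)-\eta\log\eta .
\end{equation}
This is Winter's continuity bound~\cite[Corollary~8]{Winter}. The derivation in~\cite[proof of Lemma~12]{Lami} covers all convex families that are closed under discarding a copy and under inserting a maximally mixed one, and hence it covers $\stab$. With this explicit modulus of continuity, $\overline D_t$ can be approximated to any prescribed accuracy by a Riemann sum over full-rank rational states.

Next, we decide the halting problem with an oracle for task~(b). Given a Turing machine, apply Theorem~\ref{thm_bclv}, Lemma~\ref{lem_patterns}, and Theorem~\ref{thm_graphs} with $\e=\gamma/4$. We obtain $t$, $\kappa$, and $X$ such that $\log h^\infty(X)\ge\kappa(1-\gamma/4)$ if the machine halts, and $\log h^\infty(X)\le\kappa(1-3\gamma/4)$ if it does not. It is enough to determine $\log h^\infty(X)$ within $\eta\coloneqq\kappa\gamma/5$.

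Put $d=2^t$, and choose a rational $\delta\in(0,1/2)$ with $\delta\log(2d^2)+2H_2(\delta)<\eta/3$. Examine all candidates in parallel, with increasing accuracy and with the help of the oracle, until one of them is certified to satisfy
\begin{equation}
A(\sigma)-\overline D_t<\delta^{d^2-1}\eta/3 .
\end{equation}
The search ends because $\inf A=\overline D_t$. Let $k$ be the length of the candidate found. By~\eqref{transfer}, $\frac1k\log h(X^{\otimes k})$ is within $2\eta/3$ of $\log h^\infty(X)$. The number $h(X^{\otimes k})$ is a maximum over finitely many pure stabiliser states, so $\frac1k\log h(X^{\otimes k})$ can be computed within $\eta/3$. This decides whether the machine halts.

Conversely, let $x$ be rational. Each of the statements $D^\infty(\rho)<x$ and $\overline D_t<x$ holds exactly when a search for a candidate that certifies it terminates. An oracle for the halting problem decides such statements, and bisection then solves both tasks.
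\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_main}]
In each case, the opposite claim would give an algorithm that approximates $D^\infty$ within a fixed constant, contradicting Theorem~\ref{thm_main}.

For~(a), note that the minimum over the polytope $\stab_{tk}$ can be computed to any accuracy. Restricting it to the states $(1-\eta)\sigma+\eta\id/2^{tk}$ raises it by at most $-\log(1-\eta)$, and on these states the objective has an explicit Lipschitz constant.

For~(b), suppose that for every $\rho$ some listed bound falls short by at most $c$. Generate the lower bounds alongside the upper bounds that come from the candidates, and stop when two of them are certified to differ by less than $\lceil c\rceil+1$.

For~(c), the rate equals $D^\infty(\rho)/D^\infty(\ket T\!\bra T)$~\cite{BG,HY,GQSL}. The relative entropy of magic of a pure state lies between the logarithms of its inverse stabiliser fidelity and of its stabiliser extent. For $\ket T^{\otimes n}$ both logarithms equal $n\log(4-2\sqrt2)$~\cite{Bravyi}. The denominator is thus the computable constant $\log(4-2\sqrt2)$.
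\end{proof}

\section{Conclusion}

The two Stein exponents of magic testing differ in kind. One is given by a convex programme on a single copy. The other cannot be approximated by any algorithm that accepts states of arbitrarily many qubits. Any formula for doubly composite hypothesis testing that allows a simple i.i.d.\ null hypothesis and a stabiliser alternative contains the second exponent as a special case, so no such formula can be evaluated algorithmically in general.

Our theorem has two limitations. The number of qubits grows with the Turing machine, so we do not know whether $D^\infty$ is computable on each fixed number of qubits, or whether a single rational state can have an uncomputable exponent. Also, the reduction averages over mixed states, and says nothing about pure states or about the regularised stabiliser extent that arises in classical simulation. For the first question, a natural next step is to strengthen Theorem~\ref{thm_graphs} so that networks of Bell pairs are exactly optimal, rather than optimal to leading order.

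\begin{thebibliography}{99}

\bibitem{LBR} L.~Lami, M.~Berta, and B.~Regula, \emph{Asymptotic quantification of entanglement with a single copy}, arXiv:2408.07067.

\bibitem{Lami} L.~Lami, \emph{Generalised quantum Sanov theorem revisited}, arXiv:2510.06340.

\bibitem{BP} F.~G.~S.~L.~Brand\~ao and M.~B.~Plenio, \emph{A generalization of quantum Stein's lemma}, Commun.\ Math.\ Phys.\ \textbf{295}, 791 (2010).

\bibitem{HY} M.~Hayashi and H.~Yamasaki, \emph{Generalized quantum Stein's lemma and second law of quantum resource theories}, arXiv:2408.02722.

\bibitem{GQSL} L.~Lami, \emph{A solution of the generalized quantum Stein's lemma}, IEEE Trans.\ Inf.\ Theory \textbf{71}, 4454 (2025).

\bibitem{Veitch} V.~Veitch, S.~A.~H.~Mousavian, D.~Gottesman, and J.~Emerson, \emph{The resource theory of stabilizer quantum computation}, New J.\ Phys.\ \textbf{16}, 013009 (2014).

\bibitem{BG} F.~G.~S.~L.~Brand\~ao and G.~Gour, \emph{Reversible framework for quantum resource theories}, Phys.\ Rev.\ Lett.\ \textbf{115}, 070503 (2015).

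\bibitem{LRT} L.~Lami, B.~Regula, and R.~Takagi, \emph{Universal quantum resource distillation via composite generalised quantum Stein's lemma}, arXiv:2605.15174.

\bibitem{GLHL} F.~Girardi, K.-Y.~Lee, M.~Hayashi, and L.~Lami, \emph{Generalised quantum Stein's lemma more robust than ever}, arXiv:2609.17309.

\bibitem{RTT} R.~Rubboli, R.~Takagi, and M.~Tomamichel, \emph{Mixed-state additivity properties of magic monotones based on quantum relative entropies for single-qubit states and beyond}, Quantum \textbf{8}, 1492 (2024).

\bibitem{Deckers} C.~Deckers, J.~Neumann, H.~Kampermann, and D.~Bru\ss, \emph{The relative entropy of magic and its nonadditivity}, arXiv:2605.22392.

\bibitem{FFF} K.~Fang, H.~Fawzi, and O.~Fawzi, \emph{Efficient approximation of regularized relative entropies and applications}, arXiv:2502.15659.

\bibitem{BRT} S.~Beigi, R.~Rubboli, and M.~Tomamichel, \emph{Additivity of quantum relative entropies as a single-copy criterion}, arXiv:2507.05696.

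\bibitem{WWS} X.~Wang, M.~M.~Wilde, and Y.~Su, \emph{Efficiently computable bounds for magic state distillation}, Phys.\ Rev.\ Lett.\ \textbf{124}, 090505 (2020).

\bibitem{Leone} L.~Leone, J.~Eisert, and S.~F.~E.~Oliviero, \emph{The unbearable hardness of deciding about magic}, arXiv:2602.22330.

\bibitem{BCLV} L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick, \emph{The Aldous--Lyons conjecture I: Subgroup tests}, arXiv:2408.00110.

\bibitem{BCV} L.~Bowen, M.~Chapman, and T.~Vidick, \emph{The Aldous--Lyons conjecture II: Undecidability}, arXiv:2501.00173.

\bibitem{MIP} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, $\mathrm{MIP}^*=\mathrm{RE}$, arXiv:2001.04383.

\bibitem{HW} P.~Hayden and A.~Winter, \emph{Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$}, Commun.\ Math.\ Phys.\ \textbf{284}, 263 (2008).

\bibitem{Bravyi} S.~Bravyi, D.~Browne, P.~Calpin, E.~Campbell, D.~Gosset, and M.~Howard, \emph{Simulation of quantum circuits by low-rank stabilizer decompositions}, Quantum \textbf{3}, 181 (2019).

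\bibitem{ASS} M.~Aizenman, R.~Sims, and S.~L.~Starr, \emph{Extended variational principle for the Sherrington--Kirkpatrick spin-glass model}, Phys.\ Rev.\ B \textbf{68}, 214403 (2003).

\bibitem{Kudekar} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D.~Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, \emph{Reed--Muller codes achieve capacity on erasure channels}, IEEE Trans.\ Inf.\ Theory \textbf{63}, 4298 (2017).

\bibitem{DF} I.~Dinur and E.~Friedgut, \emph{Intersecting families are essentially contained in juntas}, Combin.\ Probab.\ Comput.\ \textbf{18}, 107 (2009).

\bibitem{CKR} M.~Christandl, R.~K\"onig, and R.~Renner, \emph{Postselection technique for quantum channels with applications to quantum cryptography}, Phys.\ Rev.\ Lett.\ \textbf{102}, 020504 (2009).

\bibitem{BB} R.~Berman and S.~Boucksom, \emph{Growth of balls of holomorphic sections and energy at equilibrium}, Invent.\ Math.\ \textbf{181}, 337 (2010).

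\bibitem{Finski} S.~Finski, \emph{Submultiplicative norms and filtrations on section rings}, arXiv:2210.03039.

\bibitem{Friedgut} E.~Friedgut, \emph{Boolean functions with low average sensitivity depend on few coordinates}, Combinatorica \textbf{18}, 27 (1998).

\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014).

\bibitem{Grimmett} G.~Grimmett, \emph{Percolation}, 2nd ed.\ (Springer, 1999).

\bibitem{Tropp} J.~A.~Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found.\ Comput.\ Math.\ \textbf{12}, 389 (2012).

\bibitem{Winter} A.~Winter, \emph{Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints}, Commun.\ Math.\ Phys.\ \textbf{347}, 291 (2016).

\end{thebibliography}

\end{document}
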